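# Yosida Paths of Solvable Strongly Monotone Variational Inequalities and a Sharp Lower Bound for the Penalization-Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality $0\in A\overline x+N_C(\overline x)$ in a Hilbert space, where $A$ is maximal and strongly monotone. Replacing $A$ by its Yosida approximate $A_\gamma$ gives a path of solutions $x(\gamma)$ with $\|x(\gamma)-\overline x\|=o(\sqrt\gamma)$. We determine all such paths. Up to the addition of one dimension, their restrictions to $[0,1]$ are exactly the curves with square integrable derivative for which $\gamma\|x'(\gamma)\|^2$ is essentially bounded. It follows that a nondecreasing function $\omega$ bounds the error of some problem from below if and only if $\int_0^1\omega(\gamma)^2\gamma^{-2}d\gamma<+\infty$, and that extrapolation along a geometric sequence of parameters cannot beat this bound. For the penalization-gradient algorithm applied to $A_{\gamma_k}$, one explicit choice of parameters always yields square summable errors. Conversely, every nonincreasing square summable sequence bounds the errors from below on some planar problem, from a suitable starting point. This bound holds simultaneously for all $\gamma_k\le1$, all step sizes $\lambda_k\le2\gamma_k$, all penalization parameters, and all penalization functions of the distance to $C$.

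## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$, projection $P_C$ and indicator function $\delta_C$. Let $A:H\to2^H$ be maximal monotone and strongly monotone with constant $\alpha>0$. We consider the problem

$$A\overline x+N_C(\overline x)\ni0. \tag{1.1}$$

The pair $(A,C)$ is called *admissible* if (1.1) has a solution, which is then unique. Write $J_\gamma=(I+\gamma A)^{-1}$ and $A_\gamma=(I-J_\gamma)/\gamma$. In [1, Section 4], Moudafi and Al-Shemas replace (1.1) by

$$A_\gamma x(\gamma)+N_C(x(\gamma))\ni0 \tag{1.2}$$

and apply their penalization-gradient algorithm to it. If $\gamma$ is allowed to depend on the iteration, the algorithm is

$$x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}\big(x_{k-1}-\lambda_kA_{\gamma_k}x_{k-1}\big), \tag{1.3}$$

where $\Psi$ is proper, convex and lower semicontinuous, $\operatorname{argmin}\Psi=C$, and the steps used in [1] satisfy $\lambda_k<2\gamma_k$. They justify the replacement by the estimate

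$$\|x(\gamma)-\overline x\|=o(\sqrt\gamma), \tag{1.4}$$

for which they refer to Brézis [2, page 35]; see also [3]. Our purpose is to find how far (1.4) can be improved and how fast (1.3) can be made to converge.

Partial regularization is studied in [4]. Regularity properties of related paths, such as local absolute continuity and bounded variation, are proved in [5, 6]. For linear Tikhonov regularization, spectral theory gives precise direct and converse rate results [7]. Pathological Tikhonov and central paths in the plane are constructed in [8]. We know of no earlier description of the set of all paths of (1.2). We give one in Section 2 and deduce the attainable error rates in Section 3.

When $\Psi=\delta_C$ and $\lambda_k=\gamma_k$, (1.3) is Passty's scheme [9]. For schemes of this kind, errors of order $k^{-1/2}$ are known in strongly convex minimization [10]. Methods that carry a dual variable are known to have square summable errors [11], or errors $O(1/k)$ after acceleration [12]. In Section 4 we show that (1.3) attains square summability and that, in the range of parameters stated there, it can guarantee no better rate.

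Several ideas are borrowed. The comparison of two parameters in Theorem 2.1 goes back to Crandall and Pazy [13]. Interpolation by a supremum of quadratics is a standard device, see [14], and so is the control of difference quotients by a maximal function, see [15]. The nested intervals in Theorem 3.3 follow the pattern of Schmidt's game [16].

Let us fix the notation. Inclusion (1.2) means that $x(\gamma)$ is a fixed point of $P_CJ_\gamma$. Since $J_\gamma$ is a contraction with constant $1/(1+\alpha\gamma)$, this point exists and is unique. Put $y(\gamma)=J_\gamma x(\gamma)$, $p(\gamma)=A_\gamma x(\gamma)$ and $r(\gamma)=\|p(\gamma)\|$. For an admissible pair, set $x(0)=y(0)=\overline x$, let $p(0)$ be the element of least norm of $A\overline x\cap(-N_C(\overline x))$, and put $M=r(0)=\|p(0)\|$. Then, for all $\gamma\ge0$,

$$p(\gamma)\in Ay(\gamma),\quad -p(\gamma)\in N_C(x(\gamma)),\quad x(\gamma)=y(\gamma)+\gamma p(\gamma)=P_Cy(\gamma). \tag{1.5}$$

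We call $x(\cdot)$ the *Yosida path* of $(A,C)$.

A *speed bound* is a nonnegative function $f\in L^2(0,1)$ such that $\sqrt\gamma f(\gamma)$ is bounded. For a Hilbert space $E$, let $\mathcal P(E)$ be the set of absolutely continuous curves $\xi:[0,1]\to E$ such that $\|\xi'\|\le f$ almost everywhere for some speed bound $f$. Recall that an absolutely continuous curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

We will use Hardy's inequalities [17] and the Hardy-Littlewood maximal theorem [18] in the following form.

**Lemma 1.1.** *If $f\in L^2(0,+\infty)$, then*
$$\int_0^\infty\Big(\frac1\gamma\int_0^\gamma f\Big)^2d\gamma\le4\int_0^\infty f^2.$$
*If $(a_j)_{j\ge1}\in\ell^2$, then the sequences $\big(k^{-1}\sum_{j\le k}a_j\big)_k$ and $\big(\sum_{j>k}a_j/j\big)_k$ belong to $\ell^2$.*

**Lemma 1.2.** *If $f\in L^2(0,1)$ is nonnegative, then the function*
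$$m(\gamma)=\sup\Big\{\frac1{b-a}\int_a^bf:\ 0\le a<\gamma<b\le1\Big\} \tag{1.6}$$
*belongs to $L^2(0,1)$.*

## 2. Main Results

### 2.1. Necessary Conditions

**Theorem 2.1.** *Let $(A,C)$ be admissible. Its Yosida path is absolutely continuous on bounded subintervals of $[0,+\infty[$, and*

$$\gamma\|x'(\gamma)\|^2\le\frac{M^2}{4\alpha}\quad\text{for almost every }\gamma>0, \tag{2.1}$$

$$\int_0^\infty\|x'(\gamma)\|^2d\gamma\le\frac{M^2}{2\alpha},\qquad \int_0^\infty\frac{\|x(\gamma)-\overline x\|^2}{\gamma^2}\,d\gamma\le\frac{2M^2}{\alpha}. \tag{2.2}$$

*In particular, its restriction to $[0,1]$ belongs to $\mathcal P(H)$. The same statements hold for $y(\cdot)$.*

*Proof.* Let $0\le\mu<\gamma$. We use (1.5), the strong monotonicity of $A$, the monotonicity of $N_C$ and the Cauchy-Schwarz inequality to get

$$\begin{aligned}
\alpha\|y(\gamma)-y(\mu)\|^2&\le\langle p(\gamma)-p(\mu),y(\gamma)-y(\mu)\rangle\\
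&\le-\langle p(\gamma)-p(\mu),\gamma p(\gamma)-\mu p(\mu)\rangle\\
&\le\big(r(\mu)-r(\gamma)\big)\big(\gamma r(\gamma)-\mu r(\mu)\big).
\end{aligned} \tag{2.3}$$

With $d=r(\mu)-r(\gamma)$, the last expression can be written in the two forms

$$\frac{\gamma-\mu}2\big(r(\mu)^2-r(\gamma)^2\big)-\frac{\gamma+\mu}2d^2=(\gamma-\mu)r(\mu)d-\gamma d^2.$$

The first form gives

$$\|y(\gamma)-y(\mu)\|^2\le\frac{\gamma-\mu}{2\alpha}\big(r(\mu)^2-r(\gamma)^2\big). \tag{2.4}$$

Hence $r$ is nonincreasing and $r\le M$. Maximizing the second form over $d$, we obtain

$$\|y(\gamma)-y(\mu)\|^2\le\frac{M^2(\gamma-\mu)^2}{4\alpha\gamma}. \tag{2.5}$$

As $P_C$ is nonexpansive, (2.4) and (2.5) also hold with $x$ in place of $y$. The rest of the proof applies to both curves.

By (2.5), $x$ is continuous at $0$, locally Lipschitz on $]0,+\infty[$, and satisfies (2.1). Its derivative is therefore integrable near $0$, so it is absolutely continuous up to $0$. By (2.4), $2\alpha\|x'\|^2\le-(r^2)'$ almost everywhere. Since $r^2$ is nonincreasing with values in $[0,M^2]$, the first inequality of (2.2) follows. The second follows from Lemma 1.1 with $f=\|x'\|$. □

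*Remark 2.2.* (i) The length of the path over $[0,\gamma]$ is at most $\big(\gamma\int_0^\gamma\|x'\|^2\big)^{1/2}=o(\sqrt\gamma)$. This contains (1.4).

(ii) The conclusions for $x(\cdot)$ also hold in the setting of [2], namely $A_\gamma x+Bx\ni0$, where $A,B$ are maximal monotone, $B$ is $\alpha$-strongly monotone and $A+B$ has a zero. Define $M$ with $B$ in place of $N_C$. Then $\alpha\|x(\gamma)-x(\mu)\|^2\le-\langle p(\gamma)-p(\mu),x(\gamma)-x(\mu)\rangle$, and by monotonicity of $A$ this is at most the second line of (2.3).

### 2.2. Sufficient Conditions

We now show that Theorem 2.1 has found every restriction on the shape of the path. This is so even for the minimization of a continuous convex function over a half-space.

**Theorem 2.3.** *Let $E$ be a Hilbert space, $\alpha>0$ and $\xi\in\mathcal P(E)$. Put $H=E\times\mathbb R$ and $C=E\times\,]-\infty,0]$. There exists a Lipschitz continuous convex function $g:H\to\mathbb R$ such that, for $\Phi=\frac\alpha2\|\cdot\|^2+g$, the pair $(\partial\Phi,C)$ is admissible and*

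$$x(\gamma)=(\xi(\gamma),0)\qquad\forall\gamma\in[0,1]. \tag{2.6}$$

*Moreover, given a speed bound $f\ge\|\xi'\|$, one can choose $g$ so that the restriction of $p(\cdot)$ to $[0,1]$ depends only on $\alpha$ and $f$.*

*Proof.* We first construct the normal components of $y(\gamma)$ and $p(\gamma)$. Choose $K$ with $f(\gamma)\le K/\sqrt\gamma$, and let $m$ be given by (1.6). Then $m\in L^2(0,1)$ by Lemma 1.2. The mean of $f$ over $[a,b]$ is at most $2K/(\sqrt a+\sqrt b)$, so $\gamma m(\gamma)^2\le4K^2$.

Put $\kappa=(1+\alpha)^{-2}$ and $c=4\alpha/\kappa$, and fix $N>0$ with $N^2\ge8cK^2/\kappa$. For $\gamma\in[0,1]$, define

$$q(\gamma)=N+\frac cN\int_\gamma^1m^2,\qquad s(\gamma)=\frac{\gamma q(\gamma)}{1+\alpha\gamma},\qquad h(\gamma)=-\int_0^\gamma qs'. \tag{2.7}$$

These functions are absolutely continuous, $q$ is positive and nonincreasing, and almost everywhere

$$s'(\gamma)=\frac{q(\gamma)}{(1+\alpha\gamma)^2}-\frac{c\,\gamma m(\gamma)^2}{N(1+\alpha\gamma)}\ge\kappa N-\frac{4cK^2}N\ge\frac{\kappa N}2. \tag{2.8}$$

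For distinct $\gamma,\mu\in[0,1]$, in either order, set

$$D(\gamma,\mu):=h(\gamma)-h(\mu)+q(\mu)\big(s(\gamma)-s(\mu)\big)=\int_\mu^\gamma\big(q(\mu)-q(\nu)\big)s'(\nu)\,d\nu.$$

Let $\ell=\|\xi(\gamma)-\xi(\mu)\|/|\gamma-\mu|$. By (1.6), $m\ge\ell$ at every point strictly between $\mu$ and $\gamma$. Thus, for $\nu$ in that interval, $q(\mu)-q(\nu)$ has the weak sign of $\gamma-\mu$ and absolute value at least $(c/N)\ell^2|\nu-\mu|$. Together with (2.8), this gives

$$D(\gamma,\mu)\ge\frac{c\ell^2}N\cdot\frac{\kappa N}2\cdot\frac{(\gamma-\mu)^2}2=\alpha\|\xi(\gamma)-\xi(\mu)\|^2. \tag{2.9}$$

Now define, for $(u,t)\in E\times\mathbb R$,

$$Q_\mu(u,t)=\frac\alpha2\|u-\xi(\mu)\|^2+\frac\alpha2t^2+h(\mu)-q(\mu)\big(t-s(\mu)\big),\qquad \Phi=\sup_{\mu\in[0,1]}Q_\mu. \tag{2.10}$$

The function $g=\Phi-\frac\alpha2\|\cdot\|^2$ is a supremum of affine functions. Their constant terms are bounded, and so are their gradients $(-\alpha\xi(\mu),-q(\mu))$. Hence $g$ is finite, convex and Lipschitz continuous, and $A=\partial\Phi$ is maximal and $\alpha$-strongly monotone.

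Fix $\gamma\in[0,1]$ and let $Y_\gamma=(\xi(\gamma),s(\gamma))$. By (2.9), for every $\mu\ne\gamma$,

$$Q_\gamma(Y_\gamma)-Q_\mu(Y_\gamma)=D(\gamma,\mu)-\frac\alpha2\|\xi(\gamma)-\xi(\mu)\|^2\ge\frac12D(\gamma,\mu)\ge0. \tag{2.11}$$

So the convex minorant $Q_\gamma$ touches $\Phi$ at $Y_\gamma$. Consequently,

$$P_\gamma:=\nabla Q_\gamma(Y_\gamma)=\big(0,\alpha s(\gamma)-q(\gamma)\big)=\Big(0,-\frac{q(\gamma)}{1+\alpha\gamma}\Big)\in AY_\gamma. \tag{2.12}$$

We have $Y_\gamma+\gamma P_\gamma=(\xi(\gamma),0)$ and $-P_\gamma\in N_C(\xi(\gamma),0)$. For $\gamma=0$, this says that $(\xi(0),0)$ solves (1.1). For $\gamma>0$, it says that $A_\gamma(\xi(\gamma),0)=P_\gamma$ and that $(\xi(\gamma),0)$ solves (1.2). This proves (2.6), and $p(\gamma)=P_\gamma$ for $\gamma>0$.

Finally, $M\ge\lim_{\gamma\downarrow0}r(\gamma)=\|P_0\|$, so $p(0)=P_0$ as well. The function $q$ was constructed from $\alpha$ and $f$ alone, which gives the last assertion. □

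*Remark 2.4.* If $E$ is finite dimensional, (2.6) can also be realized by a strongly convex $\Phi$ of class $C^1$. We use the following theorem of Azagra and Mudarra [19]. Let $\Gamma\subset\mathbb R^n$ be compact, $g:\Gamma\to\mathbb R$, and $G:\Gamma\to\mathbb R^n$ continuous. Suppose that $g(z)-g(w)\ge\langle G(w),z-w\rangle$ on $\Gamma\times\Gamma$, with equality only if $G(z)=G(w)$. Then $g$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient on $\Gamma$ is $G$.

Take $\Gamma=\{Y_\gamma:0\le\gamma\le1\}$ and $G(Y_\gamma)=(-\alpha\xi(\gamma),-q(\gamma))$. The required inequality is (2.11). Equality forces $D(\gamma,\mu)=0$, and hence $\xi(\gamma)=\xi(\mu)$ and $q(\gamma)=q(\mu)$. So (2.12) remains valid for the extension.

**Proposition 2.5.** *The constants $1/2$ and $2$ in (2.2) are the best possible for admissible pairs in $\mathbb R^2$.*

*Proof.* Let $\alpha=\varepsilon\in\,]0,1[$ and $\theta_1=(1+\varepsilon)^{-1/\varepsilon}<1$. On $[0,\theta_1]$ put

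$$q(\theta)=1-\theta^\varepsilon,\qquad s(\theta)=\theta q(\theta),\qquad \eta(\theta)=\int_0^\theta\sqrt{-q's'/\alpha},$$

noting that $s'(\theta)=1-(1+\varepsilon)\theta^\varepsilon\ge0$. The Cauchy-Schwarz inequality gives

$$\alpha\big(\eta(\theta)-\eta(\tau)\big)^2\le\big(q(\tau)-q(\theta)\big)\big(s(\theta)-s(\tau)\big).$$

Hence the pairs $\big((\eta,s),(-\alpha\eta,-q)\big)$ form a monotone set. Let $B$ be a maximal monotone extension, $A=\alpha I+B$ and $C=\mathbb R\times\,]-\infty,0]$. As in the argument following (2.12), $\overline x=0$, $M\le1$, and $x(\gamma)=(\eta(\theta),0)$ whenever $\theta=\gamma/(1+\alpha\gamma)\le\theta_1$.

The substitution $v=\theta^\varepsilon$ gives $\alpha\int_0^{\theta_1}(\eta')^2=1/(2(1+\varepsilon))$. Since $\theta^{(1-\varepsilon)/2}\eta'(\theta)$ is nonincreasing, $\eta(\theta)\ge2\theta\eta'(\theta)/(1+\varepsilon)$. Also $d\theta/d\gamma=(1-\alpha\theta)^2\ge(1-\varepsilon)^2$ and $d\gamma/\gamma^2=d\theta/\theta^2$. Therefore

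$$\alpha\int_0^\infty\|x'\|^2d\gamma\ge\frac{(1-\varepsilon)^2}{2(1+\varepsilon)},\qquad \alpha\int_0^\infty\frac{\|x(\gamma)-\overline x\|^2}{\gamma^2}d\gamma\ge\frac2{(1+\varepsilon)^3}.$$

It remains to let $\varepsilon\to0$. □

## 3. Applications

From now on, a *planar problem* is a pair $(\partial\Phi,C)$ with $C=\mathbb R\times\,]-\infty,0]$ and $\Phi=\frac\alpha2\|\cdot\|^2+g$, where $g:\mathbb R^2\to\mathbb R$ is convex and Lipschitz continuous. Such a pair is admissible.

### *(1) An Integral Test for the Regularization Error*

We consider nondecreasing functions $\omega:\,]0,1]\to[0,+\infty[$ and the condition

$$\int_0^1\frac{\omega(\gamma)^2}{\gamma^2}\,d\gamma<+\infty. \tag{3.1}$$

**Lemma 3.1.** *If $\omega$ is nondecreasing and satisfies (3.1), there exists $\zeta\in\mathcal P(\mathbb R)$ such that:*

*(i) $\zeta(0)=0$, and $\zeta>0$ and $\zeta\ge\omega$ on $]0,1]$;*

*(ii) $\gamma^{-1/4}\zeta(\gamma)$ is nondecreasing;*

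*(iii) $\zeta(\gamma)/\gamma$ is a speed bound.*

*Proof.* Replacing $\omega(\gamma)$ by $\omega(\gamma)+\gamma$, we may assume $\omega>0$. For $\gamma>0$ put $w(\gamma)=\omega(\min\{2\gamma,1\})$, and let $W^2=\int_0^\infty w(\nu)^2\nu^{-2}d\nu<+\infty$. Integration over $[\gamma,+\infty[$ shows that $w(\gamma)\le W\sqrt\gamma$. Define $\zeta(0)=0$ and

$$\zeta(\gamma)=2\gamma^{1/4}\int_0^\gamma w(\nu)\nu^{-5/4}d\nu=2\int_0^1w(\gamma t)\,t^{-5/4}dt.$$

The first formula gives (ii). The second gives $\omega(\gamma)=w(\gamma/2)\le\zeta(\gamma)\le8W\sqrt\gamma$, and hence (i).

The norm of $\gamma\mapsto w(\gamma t)/\gamma$ in $L^2(0,+\infty)$ is $W\sqrt t$. By Minkowski's integral inequality, the $L^2$ norm of $\zeta(\gamma)/\gamma$ is at most $8W$. This proves (iii). Finally, $\zeta'(\gamma)=\zeta(\gamma)/(4\gamma)+2w(\gamma)/\gamma$ almost everywhere, and this is a speed bound. □

**Corollary 3.2.** *(i) Let $\omega$ be nondecreasing. There exists an admissible pair with $\|x(\gamma)-\overline x\|\ge\omega(\gamma)$ for all $\gamma\in\,]0,1]$ if and only if (3.1) holds. The pair can then be taken to be a planar problem.*

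*(ii) For every positive function $\phi(\gamma)=o(\sqrt\gamma)$, there is a planar problem with $\limsup_{\gamma\to0}\|x(\gamma)-\overline x\|/\phi(\gamma)=+\infty$.*

*Proof.* In (i), necessity follows from (2.2), and sufficiency from Theorem 2.3 with $\xi=\zeta$. For (ii), choose $\mu_j\downarrow0$ in $]0,1]$ with $j\phi(\mu_j)\le2^{-j}\sqrt{\mu_j}$. Apply (i) to $\omega(\gamma)=\sup\{2^{-j}\sqrt{\mu_j}:\mu_j\le\gamma\}$, whose integral (3.1) is at most $\sum_j4^{-j}$. □

Thus no specific function can replace $o(\sqrt\gamma)$ in (1.4). Yet the error cannot stay close to $\sqrt\gamma$ at all scales: it can exceed $\sqrt\gamma/\log^b(e/\gamma)$ for all small $\gamma$ if and only if $b>1/2$.

### *(2) Extrapolation*

For smooth nondegenerate problems, the accuracy of a penalty method is improved by extrapolating along the path [20]. Fix $\rho\in\,]0,1[$. An *extrapolation rule* is any sequence of maps $F_j$, $j\ge0$, where $F_j$ assigns a point of $\mathbb R^2$ to each pair of functions from $[\rho^j,1]$ to $\mathbb R^2$. No linearity or continuity is required. Let $\widehat x_j$ be the value of $F_j$ on the restrictions of $x(\cdot)$ and $p(\cdot)$ to $[\rho^j,1]$.

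**Theorem 3.3.** *Let $\alpha>0$, and let $\omega$ be nondecreasing and satisfy (3.1). For every extrapolation rule there is a planar problem with constant $\alpha$ such that*

$$\|\widehat x_j-\overline x\|\ge\omega(\rho^j)\qquad\forall j\ge0. \tag{3.2}$$

*Proof.* Take $\zeta$ from Lemma 3.1 and an integer $n\ge1$ with $\rho^{n/4}\le1/(2(n+1))$. Put $\tau_i=\rho^{ni}$ and $L_i=4n\zeta(\tau_i)$ for $i\ge0$. By Lemma 3.1(ii),

$$L_{i+1}\le\frac{L_i}{2(n+1)}. \tag{3.3}$$

Define $f=0$ on $]\tau_1,1[$ and $f=L_i/(\tau_{i+1}-\tau_{i+2})$ on $]\tau_{i+2},\tau_{i+1}]$. The latter value is a fixed multiple of $\zeta(\tau_i)/\tau_i$, so $\sqrt\gamma f(\gamma)$ is bounded. Moreover, $\int_0^1f^2$ is a fixed multiple of $\sum_i\zeta(\tau_i)^2/\tau_i$. This sum is finite by Lemma 3.1(iii), because

$$(1-\rho^n)\frac{\zeta(\tau_i)^2}{\tau_i}\le\int_{\tau_i}^{\tau_{i-1}}\frac{\zeta(\gamma)^2}{\gamma^2}d\gamma\qquad(i\ge1).$$

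So $f$ is a speed bound. Theorem 2.3 therefore fixes $p(\cdot)$ on $[0,1]$ before we choose a curve $\xi$ with $|\xi'|\le f$.

We construct $\xi$ together with nested closed intervals $I_i$ of length $L_i$ and midpoint $c_i$. Take any $I_0$ and put $\xi=c_0$ on $[\tau_1,1]$. Suppose that $I_i$ is chosen and that $\xi$ is defined on $[\tau_{i+1},1]$, with $\xi(\tau_{i+1})=c_i$. The $n$ points $\widehat x_j$ with $ni\le j<n(i+1)$ are then determined. Remove from $I_i$ the open intervals of radius $\zeta(\tau_i)$ centered at their first coordinates.

What remains consists of at most $n+1$ closed intervals of total length at least $L_i/2$. By (3.3), one of them contains a closed interval $I_{i+1}$ of length $L_{i+1}$. Set $\xi(\tau_{i+2})=c_{i+1}$ and let $\xi$ be affine on $[\tau_{i+2},\tau_{i+1}]$. Since $|c_{i+1}-c_i|\le L_i$, we have $|\xi'|\le f$ there.

Let $\xi(0)$ be the common point of the intervals $I_i$. Then $\xi\in\mathcal P(\mathbb R)$, and Theorem 2.3 gives a planar problem with the prescribed paths and $\overline x=(\xi(0),0)$. For $ni\le j<n(i+1)$, the inclusion $\xi(0)\in I_{i+1}$ yields $\|\widehat x_j-\overline x\|\ge\zeta(\tau_i)\ge\omega(\rho^j)$. □

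### *(3) Classical Penalization*

By (1.5), $y(1/\beta)$ is the unique solution of the penalized inclusion $Ay+\beta(y-P_Cy)\ni0$. For every admissible pair, Theorem 2.1 thus gives

$$\int_0^\infty\|y(1/\beta)-\overline x\|^2d\beta\le\frac{2M^2}\alpha. \tag{3.4}$$

Since $\|y(\gamma)-\overline x\|\ge\|x(\gamma)-\overline x\|$, the constant is optimal by Proposition 2.5. By Corollary 3.2, every nonincreasing square integrable function on $[1,+\infty[$ is a lower bound for the penalization error of some planar problem.

## 4. Towards the Best Choice of Parameters

We return to algorithm (1.3). The finite energy of the path first gives an upper bound.

**Theorem 4.1.** *Let $(A,C)$ be admissible, let $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ or $\Psi=\delta_C$, and take*

$$\lambda_k=\gamma_k=\frac1{\beta_k}=\frac1{1+\alpha k}. \tag{4.1}$$

*For every $x_0\in H$, the sequence generated by (1.3) satisfies*

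$$\sum_{k=1}^\infty\|x_k-\overline x\|^2<+\infty,\qquad \|x_k-\overline x\|=o(k^{-1/2}). \tag{4.2}$$

*Proof.* The iteration is $x_k=RJ_{\gamma_k}x_{k-1}$, where $R=(I+P_C)/2$ in the first case and $R=P_C$ in the second. Put $\sigma=2$ and $\sigma=1$, respectively. With $\gamma_0=1$, define for $k\ge0$

$$z_k=Ry(\sigma\gamma_k)=y(\sigma\gamma_k)+\gamma_kp(\sigma\gamma_k).$$

By (1.5), $J_{\gamma_k}z_k=y(\sigma\gamma_k)$, so $z_k$ is a fixed point of $RJ_{\gamma_k}$. Also $z_k\to R\overline x=\overline x$.

Let $a_k=\|z_k-z_{k-1}\|/\gamma_k$. The map $R$ is nonexpansive and $\gamma_{k-1}-\gamma_k\le\alpha(1+\alpha)\gamma_k^2$. Hence (2.4) gives

$$a_k^2\le(1+\alpha)\big(r(\sigma\gamma_k)^2-r(\sigma\gamma_{k-1})^2\big),\qquad\text{so}\qquad\sum_{k\ge1}a_k^2\le(1+\alpha)M^2.$$

The map $RJ_{\gamma_k}$ is a contraction with constant $1/(1+\alpha\gamma_k)=\gamma_{k+1}/\gamma_k$. Therefore $e_k=\|x_k-z_k\|$ satisfies

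$$\frac{e_k}{\gamma_{k+1}}\le\frac{e_{k-1}}{\gamma_k}+a_k.$$

We sum these inequalities and use $\|z_k-\overline x\|\le\sum_{j>k}\gamma_ja_j$ and $\gamma_j\le1/(\alpha j)$. This yields

$$\alpha\|x_k-\overline x\|\le\frac{(1+\alpha)e_0}k+\frac1k\sum_{j\le k}a_j+\sum_{j>k}\frac{a_j}j. \tag{4.3}$$

Square summability follows from Lemma 1.1. For fixed $n<k$, the Cauchy-Schwarz inequality bounds the sum of the last two terms by $k^{-1}\sum_{j\le n}a_j+2k^{-1/2}(\sum_{j>n}a_j^2)^{1/2}$. Multiplying by $\sqrt k$ and letting first $k$ and then $n$ tend to infinity proves the second assertion. □

One might hope to do better with nonmonotone or adaptive parameters, or with an exact penalization. We consider all penalization functions

$$\Psi=\psi(\operatorname{dist}(\cdot,C)), \tag{4.4}$$

where $\psi:[0,+\infty[\,\to[0,+\infty]$ is convex, lower semicontinuous, and vanishes exactly at $0$. They include $\delta_C$ and the functions $\operatorname{dist}(\cdot,C)$ and $\frac12\operatorname{dist}(\cdot,C)^2$ treated in [1]. In the next theorem the problem is fixed first, so the parameters may be chosen with full knowledge of it.

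**Theorem 4.2.** *Let $(\varepsilon_k)_{k\ge1}$ be nonnegative, nonincreasing and square summable. There exist a planar problem with $\alpha=1/16$ and a point $x_0\in C$ with the following property. For every $\Psi$ of the form (4.4) and all parameters satisfying*

$$0<\gamma_k\le1,\qquad0<\lambda_k\le2\gamma_k,\qquad\beta_k>0, \tag{4.5}$$

*the sequence generated by (1.3) satisfies $\|x_k-\overline x\|\ge\varepsilon_k$ for all $k\ge1$.*

*Proof.* Put $\omega=\varepsilon_k$ on $[1/(k+1),1/k[$ and $\omega(1)=\varepsilon_1$. This function is nondecreasing, and the integral (3.1) equals $\sum_k\varepsilon_k^2$. Take $\zeta$ from Lemma 3.1. Let $\Phi$ be the function (2.10) built from $\xi=\zeta$ and $\alpha=1/16$, and put $A=\partial\Phi$ and $x_0=(\zeta(1),0)$. Then $\overline x=0$.

We begin with two properties of a single step. Let $u,t\ge0$ and $\gamma\in\,]0,1]$, and write

$$A_\gamma(u,t)=(a,-b),\qquad J_\gamma(u,t)=(u',t')=(u-\gamma a,\,t+\gamma b).$$

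Thus $(a,-b)\in A(u',t')$.

First, $g$ is nonincreasing in each variable, because $\zeta\ge0$ and $q>0$. Its subgradients therefore have nonpositive components, which gives $a\le\alpha u'$ and $-b\le\alpha t'$. Consequently,

$$a\le\frac{\alpha u}{1+\alpha\gamma}\le\alpha u,\qquad -b\le\frac{\alpha t}{1+\alpha\gamma}\le\alpha t. \tag{4.6}$$

Second, we claim that

$$a>0\quad\Longrightarrow\quad u\ge\zeta(\gamma). \tag{4.7}$$

Let $a>0$. As $u>u'$, it suffices to show that $u'\ge\zeta(\gamma)$. Recall from (2.12) that $(0,-r(\gamma))\in A(\zeta(\gamma),s(\gamma))$ and $s(\gamma)=\gamma r(\gamma)$.

If $t'\le s(\gamma)$, then $\gamma b\le t'\le\gamma r(\gamma)$. The monotonicity of $A$ gives

$$a\big(u'-\zeta(\gamma)\big)\ge\big(r(\gamma)-b\big)\big(s(\gamma)-t'\big)\ge0.$$

If $t'>s(\gamma)$, there is $v\ge\zeta(\gamma)$ such that $A(v,t')$ contains a vector with zero first component. Indeed, when $t'\le s(1)$, we have $t'=s(\mu)$ for some $\mu\in\,]\gamma,1]$, and (2.12) applies with $v=\zeta(\mu)$. When $t'>s(1)$, take $v=\zeta(1)$. Each $Q_1-Q_\mu$ is nondecreasing in the second variable, so (2.11) shows that $Q_1$ touches $\Phi$ at $(v,t')$, and $\nabla Q_1(v,t')$ is the required vector. Monotonicity now gives $a(u'-v)\ge0$. This proves (4.7).

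Write $x_k=(u_k,t_k)$. We prove by induction that

$$t_k\ge0,\qquad u_k\ge\zeta\Big(\frac1{k+1}\Big). \tag{4.8}$$

This holds for $k=0$. Assume it for $k-1$, and write $A_{\gamma_k}x_{k-1}=(a,-b)$. The function $\Psi$ depends only on the second variable. Its proximal mapping leaves the first coordinate unchanged and acts on the second by a nondecreasing map that fixes $0$. By (4.6), $t_{k-1}+\lambda_kb\ge(1-\alpha\lambda_k)t_{k-1}\ge0$. Hence

$$t_k\ge0,\qquad u_k=u_{k-1}-\lambda_ka.$$

If $a\le0$, then $u_k\ge u_{k-1}$ and (4.8) follows. If $a>0$, put $\nu=\max\{\gamma_k,1/k\}\le1$. By (4.7) and the induction hypothesis, $u_{k-1}\ge\zeta(\nu)$. Also $\alpha\lambda_k\le\nu/8$. The inequality $(1+\nu)^{-1/4}\le1-\nu/8$ holds at $\nu=0$ and $\nu=1$, and thus on $[0,1]$ by convexity. Using (4.6) and Lemma 3.1(ii), we obtain

$$u_k\ge\Big(1-\frac\nu8\Big)\zeta(\nu)\ge(1+\nu)^{-1/4}\zeta(\nu)\ge\zeta\Big(\frac\nu{1+\nu}\Big)\ge\zeta\Big(\frac1{k+1}\Big).$$

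This proves (4.8). Therefore $\|x_k-\overline x\|\ge u_k\ge\omega(1/(k+1))=\varepsilon_k$. □

*Remark 4.3.* (i) The parameters (4.1) satisfy (4.5). So a nonnegative nonincreasing sequence has the property stated in Theorem 4.2 if and only if it is square summable. For $b\ge0$, the sequence $k^{-1/2}\log^{-b}(k+1)$ has it exactly when $b>1/2$.

(ii) The bound $\gamma_k\le1$ can be replaced by any prescribed bound $\gamma_k\le\overline\gamma$. It suffices to replace $A$ by $A/\overline\gamma$, since $\lambda(A/\overline\gamma)_\gamma=(\lambda/\overline\gamma)A_{\gamma/\overline\gamma}$.

(iii) Theorem 4.2 concerns algorithm (1.3). It does not apply to methods that update a dual variable, such as those of [12].

## 5. Conclusion

For solvable strongly monotone variational inequalities, the Yosida paths on $[0,1]$ are exactly the curves of the class $\mathcal P$, up to one additional dimension. The estimate $o(\sqrt\gamma)$ used in [1] thereby improves to the integral inequalities (2.2), whose constants are optimal. Every nondecreasing rate allowed by the integral test (3.1) is a lower bound for some planar convex program, even after extrapolation along a geometric sequence of parameters. For the penalization-gradient algorithm under (4.4) and (4.5), square summability of the errors is attainable, and no choice of parameters guarantees a better rate.
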